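# EXACT COMPLETION OF GAUSSIAN LOW-RANK MATRICES NEAR THE DEGREES-OF-FREEDOM LIMIT BY CROSS-FITTING AND PARAMETERIZED SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ matrix of rank $r$ has $r(2n-r)$ degrees of freedom. Let $M=UV^T$, where $U$ and $V$ have independent standard Gaussian entries. Suppose that the rank is known and that $(\log n)^{C_0}\le r\le n/(\log n)^{C_0}$, where $C_0$ is an absolute constant. We prove that, for every fixed $\varepsilon\in(0,1]$ and all large $n$, a set of $(1+\varepsilon)r(2n-r)$ uniformly random noiseless entries suffices to complete $M$ in polynomial time, with probability at least $1-1/n$. A recursive cross-fitting procedure computes a starting point in $n^{O(1/\varepsilon^2)}$ operations, and from this point the parameterized splitting algorithm converges linearly to $M$. With fewer than $r(2n-r)$ entries, every method fails almost surely. Hence the computational and information-theoretic thresholds of this model agree to first order.

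**Keywords.** Cross-fitting; Degrees of freedom; Low-rank matrix completion; Non-convex minimization; Parameterized splitting algorithm.

## 1. Introduction

This paper concerns the rank-constrained matrix completion problem

$$\min_{X\in\mathbb R^{n\times n}}\ \tfrac12\|\mathscr P_\Omega(X-M)\|_F^2+\mathscr I_{\mathscr C(r)}(X). \tag{1.1}$$

Here $\mathscr P_\Omega$ keeps the entries in the observed set $\Omega$ and sets the others to zero, and $\mathscr I_{\mathscr C(r)}$ is the indicator function of the set $\mathscr C(r)$ of matrices of rank at most $r$. Miao, Tang and Wang [1] introduced a parameterized three-operator splitting algorithm for non-convex problems, building on Davis and Yin [2] and Bian and Zhang [3]. When the ridge weight in their completion model is zero, their iteration is

$$\begin{cases}Y^{t+1}=X^t-\frac{\gamma}{1+\gamma}\mathscr P_\Omega(X^t-M),\\[2pt] Z^{t+1}\in\mathscr P_{\mathscr C(r)}\Big(\frac{\alpha Y^{t+1}-X^t}{\alpha-1}\Big),\\[2pt] X^{t+1}=X^t+Z^{t+1}-Y^{t+1},\end{cases} \tag{1.2}$$

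where $\alpha\in(\frac32,2]$ and $\gamma>0$. They tested the method on matrices $M=UV^T$ with Gaussian factors and uniformly sampled entries. Their theory concerns stationary points. It does not say whether $M$ is recovered, or from how many entries.

Candès and Recht [4] proved the first exact recovery guarantees, by nuclear norm minimization, and Keshavan et al. [5] gave guarantees for a non-convex method. Candès and Tao [6] showed that order $\mu nr\log n$ entries are needed for the worst matrix of incoherence $\mu$. Recently, Hariri [7] and Yan et al. [8] proved that nuclear norm minimization attains this order, and Cai et al. [9] came within a logarithmic factor of it with a non-convex method. All these bounds exceed the number $r(2n-r)$ of degrees of freedom by an unbounded factor.

On the other hand, the experiments of Tanner and Wei [10] and Zilber and Nadler [11] indicate that random matrices can be completed close to this number. The non-rigorous cavity computations of Kabashima et al. [12] point the same way. For dense Gaussian measurements and $r=o(n)$, the nuclear norm needs about three times the degrees of freedom [13], and Romanov and Gavish [14] proposed a message passing method that comes close to the limit. Uniqueness of the completion is a question of rigidity theory [15], and Peled and Peleg [16] found a counting threshold for the related rigidity problem of random graphs. Such uniqueness results do not provide an algorithm. To our knowledge, no polynomial-time method has been proved to reach the counting bound from uniformly sampled entries.

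We prove that this is possible for the test problem of [1]: square matrices, Gaussian factors, noiseless entries and known rank, in the range $(\log n)^{C_0}\le r\le n/(\log n)^{C_0}$. For fixed $\varepsilon$, from $(1+\varepsilon)r(2n-r)$ entries we compute in polynomial time a point from which (1.2) converges linearly to $M$, with high probability (Theorem 3.2).

The mechanism is as follows. Suppose that we regress $d$ observed entries of a row on a noisy estimate of $V$ that is independent of that row. The noise-to-signal ratio is then multiplied by about $r/(d-r)$, which is less than one exactly when $d>2r$. The difficulty is to repeat this step $O(\log n)$ times. Fresh samples at each step, as in [17], would destroy the constant. We therefore hold out small blocks of rows and columns, recursively, so that each step uses almost all entries of a row and is still independent of its input. Only polynomially many submatrices occur. The main work is to show that the estimates remain regular enough for the sharp factor $r/(d-r)$ to persist.

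Several ingredients have antecedents. A message passing form of alternating least squares was studied by Gamarnik and Misra [18]. Holding out part of a graph before a spectral step appears in Mossel et al. [19]. The recursion resembles the self-avoiding walk tree of Weitz [20], and storing results by sets of blocks resembles color-coding [21]. The leave-one-out identities are standard in random matrix theory [22].

Section 2 collects probabilistic tools. Section 3 gives the algorithm and its analysis. Section 4 shows that the sample size is optimal, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_j(\cdot)$, $s_{\min}(\cdot)$ for singular values. The submatrix of $V$ with rows in $J$ is $V_J$, and "avg" denotes a uniform average. The identity matrix is $\mathrm{Id}$. Throughout,

$$\omega=\min\{r,\,n/r\}\ge(\log n)^{C_0},$$

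and $n$ is large. Constants may depend on $\varepsilon$ unless they are called absolute.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-c\log^2n)$ for a constant $c>0$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\|\xi\|\le(\log n)^Ca$ w.o.p. for an absolute constant $C$. Only finitely many such exponents occur. We choose $C_0$ last, so large that $O_\prec(\omega^{-1/9})=o(1)$ for all of them.

All variables that we integrate have moments of each fixed order at most $n^{O(1)}$. Exceptional events therefore change their expectations by less than any power of $1/n$, and we drop such terms.

We use the following Gaussian facts [22, 23]. Let $G$ be a standard Gaussian $N\times r$ matrix with $N\ge r$.

- Its singular values lie within $\sqrt r+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.
- If $2r\le N\le3r$, then $\operatorname{tr}(G^TG)^{-1}=r/(N-r)+o(1)$ w.o.p.
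- For a standard Gaussian vector $g$ and a fixed matrix $A$, we have $g^TAg-\operatorname{tr}A\prec\|A\|_F$.

**Lemma 2.1.** ([24, 25]) *Let all dimensions and numbers of terms be $O(n)$.*

*(i) Let $D_i$ be matrix martingale differences with $\|D_i\|\le K$. Then w.o.p., on the event that $\sum\mathbb E_{i-1}D_iD_i^T$ and $\sum\mathbb E_{i-1}D_i^TD_i$ have norm at most $v^2$, we have $\|\sum D_i\|\le v\log n+K\log^2n$.*

*(ii) Let $a_i,c_i$, $i\le N$, be adapted vectors with $a_i,c_i\prec\rho$, where $\rho\ge1$, and with $\mathbb E_{i-1}a_ia_i^T,\ \mathbb E_{i-1}c_ic_i^T\prec1$. Then*
$$\sum_i(a_ic_i^T-\mathbb E_{i-1}a_ic_i^T)\prec\rho\sqrt N+\rho^2.$$

*(iii) Let $z_1,\dots,z_d$ be i.i.d., with $d\ge r$, $\|z_j\|^2=O(r)$ and $\mathbb Ez_jz_j^T\preceq \mathrm{Id}$. Then $\|\sum z_jz_j^T\|\le d\log^2n$ w.o.p.*

Parts (i) and (iii) are the matrix Freedman and Chernoff inequalities. Part (ii) follows from (i) by truncating $a_i$ and $c_i$ at norm $(\log n)^C\rho$.

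**Lemma 2.2.** *Let $f$ be a function of $N\le n$ independent variables, and let $a\ge n^{-O(1)}$. If resampling any one variable changes $f$ by $O_\prec(a)$, then $f-\mathbb Ef\prec a\sqrt N$.*

*Proof.* Let $f^{(k)}$ be the value after resampling variable $k$. Then $f-\mathbb Ef=\sum_k\mathbb E_k(f-f^{(k)})$, where $\mathbb E_k$ conditions on the first $k$ variables. Truncating $f-f^{(k)}$ symmetrically at $(\log n)^Ca$ preserves the martingale property and changes the sum by $e^{-c\log^2n}$ in $L^1$. Now apply Azuma's inequality. □

**Lemma 2.3.** ([26, Remark 4.12], applied to the symmetric dilation) *Let $Z$ have at most $n$ rows and columns, and independent centered entries bounded by $K$. Suppose that the variances in each row and in each column sum to at most $v^2$. Then, for $0<\eta\le1$ and $t\ge0$,*
$$\mathbb P\big(\|Z\|\ge2(1+\eta)v+t\big)\le2n\exp(-c_\eta t^2/K^2).$$

**Definition 2.1.** Let $\Lambda=(\log n)^{C_2}$, where the absolute constant $C_2$ is fixed in Lemma 3.3. Consider vectors $(z_k)_{k\in b}$ with $|b|\ge n/\log^2n$, and put $m_b(A)=\operatorname{avg}_{k\in b}z_k^TAz_k$. The family is *regular* if

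(R1) $\|\sum_{k\in S}z_kz_k^T\|\le\Lambda(|S|+r)$ for every $S\subset b$;

(R2) $\operatorname{avg}_{k\in b}|z_k^TAz_k-m_b(A)|\le\Lambda r\omega^{-1/2}\|A\|$ for every matrix $A$.

**Lemma 2.4.** *For a regular family, every matrix $A$ and all vectors $a,c$,*
$$\operatorname{avg}_{k\in b}|z_k^TAz_k-m_b(A)|\,|a^Tz_k|\,|c^Tz_k|\prec r\omega^{-1/4}\|A\|\|a\|\|c\|.$$

*Proof.* Let $A,a,c$ have norm one, and let $S$ be the set where the first factor exceeds $r\omega^{-1/4}$. By (R1) and the Cauchy–Schwarz inequality, the complement of $S$ contributes $O_\prec(r\omega^{-1/4})$. By (R2), $|S|\prec\omega^{-1/4}|b|$. By (R1), the first factor is always $O_\prec(r)$, so $S$ contributes $O_\prec(r(|S|+r)/|b|)$. □

## 3. Main Algorithm and Convergence Analysis

### 3.1. Cross-fitted parameterized splitting algorithm

**Assumption 3.1.** Let $\varepsilon\in(0,1]$ be fixed.

(A1) $M=UV^T$, where $U,V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. Their rows are $u_i^T$ and $v_k^T$.

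(A2) The rank is known, and $(\log n)^{C_0}\le r\le n/(\log n)^{C_0}$.

(A3) $\Omega$ is a uniformly random set of $m\ge(1+\varepsilon)r(2n-r)$ positions, independent of $U,V$.

We use the parameters

$$p=\frac{(2+\varepsilon)r}{n},\qquad d=\Big\lceil\big(2+\tfrac\varepsilon2\big)r\Big\rceil,\qquad \tau=\frac r{d-r}\le\frac2{2+\varepsilon},$$

$$\nu_l=\frac{500}{\varepsilon}\Big(\frac4{4+\varepsilon}\Big)^l,\qquad\sigma_l^2=\frac{\nu_l}{1+\nu_l}.$$

Let $L=O(\varepsilon^{-1}\log n)$ be the first level with $\nu_L\le n^{-20}$. Let $\eta=c_*\varepsilon$, where $c_*\le1/12$ is a small absolute constant fixed in Lemma 3.1. Divide the rows, and also the columns, into $K=\lceil4(L+1)/\eta\rceil$ *blocks* whose sizes differ by at most one. A union of blocks is *admissible* if it has at least $(1-\eta)n$ elements.

We need two sampling devices. First, draw $m'\sim\mathrm{Bin}(n^2,p)$ and keep a uniformly random subset $\Omega'\subset\Omega$ of size $m'$. Since $m'\le m$ w.o.p., we may treat $\Omega'$ as containing each position independently with probability $p$.

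Second, to *sample row $i$ in $J$*, list $J$ with the columns observed in row $i$ of $\Omega'$ first, ordering both groups at random. This list is a uniformly random ordering of $J$. Draw $d$ auxiliary i.i.d. uniform elements of $J$, and replace the $j$-th distinct value by the $j$-th element of the list. The resulting indices are i.i.d. uniform in $J$, and independent of $U$, $V$ and the other rows. If $J$ is admissible, then $p|J|\ge(2+3\varepsilon/4)r$, so w.o.p. all these indices are observed.

The next procedure estimates the column space of $U_I$ from the data in $I\times J$. The procedure $\mathrm{Fit}^T(l;I,J)$ is obtained by exchanging rows and columns, and it estimates the column space of $V_J$.

---

**Algorithm 1** Cross-fitting procedure $\mathrm{Fit}(l;I,J)$.

1. *Recursion.* Let $b_0$ be the first block of $I$. For each block $b\subset I$, put $I_b=I\setminus(b\cup b_0)$ and compute $\Phi^b\in\mathbb R^{J\times r}$, with rows $(x_k^b)^T$, as follows.
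   - If $l\ge1$, let $\Phi^b=\mathrm{Fit}^T(l-1;I_b,J)$.
   - If $l=0$, take $\sqrt{|J|}$ times the top $r$ right singular vectors of $(\mathscr P_{\Omega'}M)_{I_b\times J}$, and set to zero all rows of squared norm greater than $r\log n$.

2. *Regression.* For each $b$ and $i\in b$, sample row $i$ in $J$. With sums over the $d$ sampled indices, set
$$\hat u_i=\frac1d\sum x_k^bM_{ik}\quad(l=0),\qquad \hat u_i=\Big(\sum x_k^b(x_k^b)^T+\lambda d\,\mathrm{Id}\Big)^{-1}\sum x_k^bM_{ik}\quad(l\ge1),$$
where $\lambda=\sigma_{l-1}^2/\log n$.

3. *Alignment when $\nu_l\ge\omega^{-1/4}$.* For $i\in b_0$, let $a_i^b$ be the average of $x_k^bM_{ik}$ over the first $\lfloor d/2\rfloor$ sampled indices, and let $c_i$ be the average of $x_k^{b_0}M_{ik}$ over the others. Put
$$\Gamma_b=\operatorname{avg}_{i\in b_0}a_i^bc_i^T,\qquad\hat B_b=\Gamma_b\Big(\frac{\Gamma_{b_0}+\Gamma_{b_0}^T}{2}\Big)^{-1/2},\qquad \hat C_b=\operatorname{avg}_{i\in b}(\hat B_b^{-1}\hat u_i)(\hat B_b^{-1}\hat u_i)^T.$$
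With $\nu'=(1-\varepsilon/8)\nu_l$ and fresh standard Gaussian vectors $g_i\in\mathbb R^r$, set
$$x_i'=\hat B_b^{-1}\hat u_i+\big((1+\nu')\mathrm{Id}-\hat C_b\big)^{1/2}g_i,\qquad i\in b.$$

4. *Alignment when $\nu_l<\omega^{-1/4}$.* Put $\hat B_b=(\Phi^b)^T\Phi^{b_0}/|J|$ and $x_i'=\hat B_b^{-1}\hat u_i$ for $i\in b$.

5. *Whitening.* Let $\Phi'$ have rows $(x_i')^T$, $i\in I$. Return $\Phi'(\Phi'^T\Phi'/|I|)^{-1/2}$.

---

**Algorithm 2** Cross-fitted parameterized splitting algorithm.

1. Choose $\alpha\in(\frac32,2]$ and $\gamma>0$.
2. Compute $\Phi=\mathrm{Fit}^T(L;[n],[n])$. Evaluate each distinct call once, with its own random numbers, and store the result.
3. Let $X^0$ minimize $\|\mathscr P_\Omega(X-M)\|_F$ over the matrices $X=A\Phi^T$, $A\in\mathbb R^{n\times r}$.
4. For $t=0,1,\dots$, perform (1.2).

---

**Remark 3.1.** (i) At most $2(L+1)$ blocks are ever removed, so all index sets that occur are admissible. There are at most $2(L+1)4^K=n^{O(1/\varepsilon^2)}$ distinct calls. Each uses polynomially many *operations*, by which we mean real arithmetic, random draws, and singular value decompositions of order at most $n$.

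(ii) The pair $(V,\Phi^b)$ is independent of the vectors $u_i$, the sampled indices and the vectors $g_i$ for $i\in b\cup b_0$. This is the purpose of the recursion.

(iii) If an entry is unavailable or a matrix operation is undefined, the algorithm reports failure. In the analysis we let it read unavailable entries, and let undefined operations return zero. W.o.p. neither event occurs.

### 3.2. Analysis of the cross-fitting procedure

We call $V$ *typical* if it has the following properties.

(T1) $\|v_k\|^2=(1+o(1))r$ for all $k$, and $V_b^TV_b/|b|=\mathrm{Id}+O_\prec(\omega^{-1/2})$ for all blocks. Also $\|V_S\|=o(\sqrt n)$ whenever $|S|\le n/\log n$.

(T2) For each admissible $J$, a matrix of $d$ i.i.d. uniform rows of $V_J$ has $s_{\min}\ge\sqrt r/4$ w.o.p., conditionally on $V$.

Both $U$ and $V$ are typical w.o.p. Property (T1) follows from the Gaussian facts and union bounds. For (T2), note that $d=o(n)$, so w.o.p. at least $2r$ sampled indices are distinct. Apply the singular value bound to these rows, then Markov's inequality to the conditional failure probability, and then a union bound over $J$.

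We state the lemmas for Fit. They hold for $\mathrm{Fit}^T$ by symmetry. For $\Phi\in\mathbb R^{J\times r}$, put $B=\Phi^TV_J/|J|$.

**Definition 3.1.** Let $\Phi^T\Phi=|J|\,\mathrm{Id}$, and write $V_J=\Phi B+E$, so that $\Phi^TE=0$. Let $x_k^T$ and $e_k^T$ be the rows of $\Phi$ and $E$, and put $z_k=(x_k,e_k/\sigma_l)\in\mathbb R^{2r}$. We call $\Phi$ *accurate at level $l$* if

(G1) $E^TE/|J|\preceq\sigma_l^2\,\mathrm{Id}$, and $\|z_k\|^2\le C_1r$ for all $k$;

(G2) $\|\Phi_b^T\Phi_b/|b|-\mathrm{Id}\|\le\zeta_l$ for each block $b\subset J$, where $\zeta_l=\omega^{-1/4}$ if $\nu_l\ge\omega^{-1/4}$ and $\zeta_l=\omega^{-1/9}$ otherwise;

(G3) $(z_k)_{k\in b}$ is regular for each block $b\subset J$.

The constant $C_1$ is fixed in Lemma 3.3.

We begin by showing that the spectral step sees every direction of $V$.

**Lemma 3.1.** *(Spectral start) Let $V$ be typical, and let $\Phi=\Phi^b$ be computed at level $0$. Then w.o.p. $B^TB\succeq(\varepsilon/250)\,\mathrm{Id}$.*

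*Proof.* Put $s=r/(pn)=1/(2+\varepsilon)$ and $Y=(\mathscr P_{\Omega'}M)_{I_b\times J}/(pn)$. In this proof, $O(\eta)$ has absolute constants.

We have $\max|M_{ik}|\prec\sqrt r$. Given $M$, the matrix $Y-M_{I_b\times J}/n$ has independent centered entries of size $O_\prec(r^{-1/2})$. W.o.p. the variances in each of its rows and columns sum to at most $s+o(1)$. Lemma 2.3 and Weyl's inequality give, w.o.p.,

$$s_{r+1}(Y)^2\le4s+\eta,\qquad\|Y\|\le3. \tag{3.1}$$

Let $Q$ be an orthonormal basis of the column space of $V_J$. Given $V$, the rows $y_i^T$ of $Y$ are i.i.d., and

$$\Sigma:=n\,\mathbb Ey_iy_i^T=\frac{V_JV_J^T}n+\frac{1-p}{pn}\operatorname{diag}(\|v_k\|^2)=QQ^T+s\,\mathrm{Id}+O(\eta).$$

Bernstein's inequality, given $u_i$, shows that $\|y_i\|^2=s+O(\eta)$ w.o.p.

For a fixed $C\in\mathbb R^{J\times r}$ of bounded norm, we have $C^Ty_i\prec\omega^{-1/2}$. Indeed, given $u_i$, this vector has mean $O_\prec(\sqrt{r/n})$, total variance $O_\prec(r/n)$ and independent summands of size $O_\prec(r^{-1/2})$, so Lemma 2.1(i) applies. We may therefore apply Lemma 2.1(ii) to vectors $\sqrt n\,C^Ty_i$, with $\rho=\sqrt{n/\omega}$, even if $C$ depends on earlier rows.

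Number the rows consecutively, and put $q_i=Q^Ty_i$ and $S_i=\sum_{j\le i}y_jq_j^T$. By (3.1), $\|S_i\|\le9$. Lemma 2.1(ii) gives

$$\sum_iq_iq_i^T=(1+s)\mathrm{Id}+O(\eta),\qquad Q^T\Sigma S_i=\frac inQ^T\Sigma^2Q+o(1),$$

$$G:=\sum_iq_iy_i^TS_{i-1}=\frac1n\sum_iQ^T\Sigma S_{i-1}+o(1)=\frac{(1+s)^2}2\mathrm{Id}+O(\eta).$$

Hence

$$Q^T(Y^TY)^2Q=\sum_i\|y_i\|^2q_iq_i^T+G+G^T=(1+s)(1+2s)\mathrm{Id}+O(\eta).$$

Let $\varphi(x)=x(x-4s-\eta)$. Since $1-2s\ge\varepsilon/3$ and $s\ge1/3$, for small $c_*$ we obtain

$$Q^T\varphi(Y^TY)Q=(1+s)(1-2s)\mathrm{Id}+O(\eta)\succeq\frac\varepsilon3\mathrm{Id}.$$

Let $\hat P$ project onto the top $r$ right singular vectors of $Y$. By (3.1), $\varphi(Y^TY)\preceq81\hat P$. Thus $Q^T\hat PQ\succeq(\varepsilon/243)\mathrm{Id}$. Finally, the truncation affects at most $n/\log n$ rows, so it changes $B$ by $o(1)$, by (T1). □

The next lemma contains the sharp contraction factor.

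**Lemma 3.2.** *(Regression of one row) Fix a typical $V$ and a matrix $\Phi=\Phi^b$. Suppose that $\Phi$ satisfies the conclusion of Lemma 3.1 if $l=0$, and is accurate at level $l-1$ if $l\ge1$. Put $\nu=\nu_l$. Then $\|B\|\le2$ and $\|B^{-1}\|=O(1)$. For $i\in b$,*

$$\hat u_i=B(u_i+F_iu_i),$$

*where the $F_i$ are i.i.d. functions of the sampled indices, and:*

*(i) $F_i\prec\sqrt\nu$, with an exponent independent of $C_1,C_2$, and resampling one index changes $F_i$ by a matrix of rank at most two;*

*(ii) $\mathbb EF_iF_i^T\preceq(1-\varepsilon/7)\nu\,\mathrm{Id}$;*

*(iii) $\|\mathbb EF_i\|=o(\nu)$ if $\nu\ge\omega^{-1/4}$.*

*Proof.* Index the samples by $j=1,\dots,d$. We write $\hat u_i=(B+W)u_i$, so that $F_i=B^{-1}W$.

If $l=0$, then $W=d^{-1}\sum x_jv_j^T-B$. It has mean zero, and $W\prec1$ by Lemma 2.1(ii). Moreover, $\mathbb EWW^T\preceq d^{-1}\mathbb E\|v_1\|^2x_1x_1^T\preceq \mathrm{Id}$. As $\|B^{-1}\|^2\le\nu_0/2$, all claims follow.

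Let $l\ge1$, $\sigma=\sigma_{l-1}$ and $\zeta=\zeta_{l-1}$. By (G1) and (T1),

$$B^TB\succeq(1-\sigma^2-o(1))\,\mathrm{Id}. \tag{3.2}$$

Since $v_j=B^Tx_j+e_j$, we have

$$W=R\Big(\sum_jx_je_j^T-\lambda dB\Big),\qquad R=\Big(\sum_jx_jx_j^T+\lambda d\,\mathrm{Id}\Big)^{-1}.$$

*Step 1: rough bounds.* If $\sigma\ge\log^{-2}n$, the ridge term gives $R\prec1/d$. Otherwise, Lemma 2.1(iii) shows that the sampled rows of $E$ form a matrix of norm at most $\sqrt d/\log n$. Then (T2) and $\Phi B=V_J-E$ give $\|R\|=O(1/d)$ w.o.p. In both cases, Lemma 2.1(iii) yields

$$R\prec1/d,\qquad W\prec\sigma. \tag{3.3}$$

*Step 2: one additional sample.* Draw a further independent sample $z=(x,e/\sigma)$, and let $\mathbb E'$ denote expectation over it alone. A subscript $+$ refers to all $d+1$ samples, with the same ridge $\lambda d$. Put $h=x^TRx$ and $\psi=e-W^Tx$. The Sherman–Morrison formula gives

$$R_+x=\frac{Rx}{1+h},\qquad W_+=W+\frac{Rx\psi^T}{1+h},\qquad e-W_+^Tx=\frac\psi{1+h}. \tag{3.4}$$

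Adding a sample thus changes $R$ and $W$ by rank at most one, and resampling changes them by rank at most two. With (3.3), this proves (i). By Lemma 2.2,

$$\operatorname{tr}R=\bar h+O_\prec(r^{-1/2}),\qquad\|W\|_F^2=\mathbb E\|W\|_F^2+O_\prec(\sigma^2\sqrt r), \tag{3.5}$$

where $\bar h=\mathbb E\operatorname{tr}R$. By (G2), the mean of $h$ over each block is $\bar h+O_\prec(\zeta)$. Hence (R2) and Lemma 2.4 give

$$\mathbb E'|h-\bar h|\prec\zeta,\qquad\mathbb E'\big[|h-\bar h|\,|a^Tz|\,|c^Tz|\big]\prec\zeta\|a\|\|c\|, \tag{3.6}$$

for any $a,c\in\mathbb R^{2r}$ depending on the first $d$ samples. Also, $\psi$ is the image of $z$ under a matrix of norm $O_\prec(\sigma)$, and

$$\mathbb E'x\psi^T=-W,\qquad\mathbb E'\|\psi\|^2\le\sigma^2r+\|W\|_F^2. \tag{3.7}$$

From now on, $a\in\mathbb R^r$ is a fixed unit vector. The matrix $R_+\sum_{j\le d+1}x_jx_j^T$ is symmetric and at most $\mathrm{Id}$. Take its trace and its quadratic form at $a$. Exchangeability and (3.4) give

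$$\mathbb E\frac h{1+h}\le\frac r{d+1},\qquad\mathbb E\frac{(a^Tx)(x^TRa)}{1+h}\le\frac1{d+1}.$$

By (3.6), it follows that

$$\bar h\le2,\qquad\mathbb Ea^TRa\le(1+o(1))\frac{1+\bar h}d. \tag{3.8}$$

The normal equations are $\sum_{j\le d+1}x_j(e_j-W_+^Tx_j)^T=\lambda d(W_++B)$. Let $c\in\mathbb R^r$ be a symmetric function of the $d+1$ samples, and put $\lambda'=\lambda d/(d+1)$. By exchangeability,

$$\mathbb E\frac{(a^Tx)(\psi^Tc)}{1+h}=\lambda'\,\mathbb E\,a^T(W_++B)c. \tag{3.9}$$

*Step 3: the mean.* Take a fixed unit vector $c$. By (3.6) and (3.7), the left side of (3.9) equals $-a^T(\mathbb EW)c/(1+\bar h)+O_\prec(\zeta\sigma)$. By (3.4) and the Cauchy–Schwarz inequality, $a^T\mathbb E(W_+-W)c\prec\sigma/d$. Therefore

$$\|\mathbb EW\|\le6\lambda+O_\prec(\zeta\sigma).$$

If $\nu\ge\omega^{-1/4}$, then $\zeta=\omega^{-1/4}$ and $\sigma\asymp\sqrt\nu\ge\omega^{-1/8}$. The bound is then $o(\nu)$, which proves (iii).

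*Step 4: the second moment.* Take $c=W_+^Ta$. The right side of (3.9) is at least $-\lambda\|B^Ta\|^2/4=-o(\sigma^2)$. Insert (3.4) on the left, and use (3.6), (3.7) and $\|\psi\|^2\prec\sigma^2r$. This gives

$$\mathbb E\|W^Ta\|^2\le\frac{\mathbb E\big[(a^Tx)(x^TRa)\|\psi\|^2\big]}{1+\bar h}+o(\sigma^2). \tag{3.10}$$

By Lemma 2.4, replacing $\|\psi\|^2$ by its mean over the block of the additional sample changes the numerator by $O_\prec(\zeta\sigma^2)$. By (G2), each block mean of $(a^Tx)(x^TRa)$ is $a^TRa+O_\prec(\zeta/d)$. Thus the numerator is at most

$$\mathbb E\big[a^TRa\,(\sigma^2r+\|W\|_F^2)\big]+o(\sigma^2).$$

Put $\mu=\|\mathbb EWW^T\|$, so that $\mathbb E\|W\|_F^2\le r\mu$. Apply (3.5) and (3.8), and maximize (3.10) over $a$:

$$\mu\le(1+o(1))\frac rd(\sigma^2+\mu)+o(\sigma^2).$$

Hence $\mu\le(\tau+o(1))\sigma^2$. By (3.2),

$$\mathbb EF_iF_i^T\preceq(\tau+o(1))\frac{\sigma^2}{1-\sigma^2}\mathrm{Id}=(\tau+o(1))\nu_{l-1}\mathrm{Id}.$$

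Since $\tau\nu_{l-1}/\nu_l\le(4+\varepsilon)/(4+2\varepsilon)\le1-\varepsilon/6$, this proves (ii). □

Different blocks are estimated in different coordinate systems, and their estimates are dependent. We now show that they can be assembled without losing accuracy.

**Lemma 3.3.** *(Assembly of the blocks) The constants $C_1,C_2$ can be chosen, independently of $l$, so that w.o.p. the following implication holds. If $V$ and all the matrices $\Phi^b$ satisfy the hypotheses of Lemma 3.2, then $\mathrm{Fit}(l;I,J)$ is well defined and accurate at level $l$ for $U_I$.*

*Proof.* Write $\nu=\nu_l$, $B_b=(\Phi^b)^TV_J/|J|$ and $f_i=F_iu_i$. Put

$$\xi_i=(u_i,\ f_i/\sqrt\nu,\ g_i)\in\mathbb R^{3r},$$

drawing $g_i$ for the purpose of the proof if the algorithm does not use it.

*Step 1: one block.* Condition on $(V,\Phi^b)$. By Remark 3.1(ii), the $\xi_i$, $i\in b$, are i.i.d. Moreover, $\xi_i=T_i(u_i,g_i)$, where the matrix $T_i\prec1$ is independent of the standard Gaussian vector $(u_i,g_i)$. Put $\Sigma_b=\mathbb E\xi_i\xi_i^T$.

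Fix $A$ with $\|A\|\le1$. By Lemma 3.2(i), resampling one index changes $\operatorname{tr}(AT_iT_i^T)$ by $O_\prec(1)$. Lemma 2.2 and Gaussian concentration give

$$\xi_i^TA\xi_i-\operatorname{tr}(A\Sigma_b)\prec\sqrt r. \tag{3.11}$$

By Lemma 3.2(ii), $\operatorname{tr}\Sigma_b\le3r$. From (3.11) and Lemma 2.1(ii), w.o.p.

$$\|\xi_i\|^2\le4r,\qquad\operatorname{avg}_{i\in b}\xi_i\xi_i^T=\Sigma_b+O_\prec(\omega^{-1/2}). \tag{3.12}$$

Given the $T_i$ and a unit vector $a$, the numbers $a^T\xi_i$ are independent centered Gaussians of variance $O_\prec(1)$. Apply the $\chi^2$ tail bound, with a union bound over a $\frac12$-net of size $5^{3r}$ and over the at most $n^{|S|}$ subsets of each size. This gives

$$\Big\|\sum_{i\in S}\xi_i\xi_i^T\Big\|\prec|S|+r\quad\text{simultaneously for all }S\subset b. \tag{3.13}$$

Next, put $H_i=\xi_i\xi_i^T-\Sigma_b$ and $\Theta=\sup_{\|A\|\le1}\operatorname{avg}_{i\in b}|\langle A,H_i\rangle|$. Use (3.11), symmetrization with independent signs $\epsilon_i$, and the contraction principle [23]:

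$$\mathbb E\Theta\le O_\prec(\sqrt r)+2\sqrt{3r}\;\mathbb E\|\operatorname{avg}_{i\in b}\epsilon_iH_i\|_F\prec\sqrt r+r\sqrt{r/n}.$$

Resampling one $\xi_i$ changes $\Theta$ by $O_\prec(r/n)$. By Lemma 2.2,

$$\Theta\prec r\omega^{-1/2}. \tag{3.14}$$

The exponents in (3.13) and (3.14) do not depend on $C_1,C_2$. We choose $C_2$ larger than both. Then the image of $(\xi_i)_{i\in b}$ under *any* matrix of norm $O(1)$ is regular, even if that matrix depends on the data. By a union bound, these conclusions hold for all blocks.

*Step 2: alignment when $\nu\ge\omega^{-1/4}$.* Condition on $V$ and all the $\Phi^b$. The pairs $(a_i^b,c_i)$, $i\in b_0$, are i.i.d. The two halves of a sample are independent, so $\mathbb Ea_i^bc_i^T=B_bB_{b_0}^T$. By Lemma 2.1(ii), each of these vectors is the image of $u_i$ under an independent matrix of norm $O_\prec(1)$. Applying that lemma again gives

$$\Gamma_b=B_bB_{b_0}^T+O_\prec(\omega^{-1/2}),\qquad\hat B_b=B_bQ_0+O_\prec(\omega^{-1/2}),$$

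where $Q_0=B_{b_0}^T(B_{b_0}B_{b_0}^T)^{-1/2}$ is orthogonal. Consequently,

$$Q_0\hat B_b^{-1}\hat u_i=(\mathrm{Id}+\Delta_b)(u_i+f_i),\qquad\Delta_b\prec\omega^{-1/2}.$$

Note that $\mathbb Ef_iu_i^T=\mathbb EF_i$ and $\mathbb Ef_if_i^T=\mathbb EF_iF_i^T$. By (3.12) and Lemma 3.2,

$$(1-o(\nu))\mathrm{Id}\preceq\hat C_b\preceq\big(1+(1-\varepsilon/7)\nu+o(\nu)\big)\mathrm{Id}.$$

So the square root multiplying $g_i$ exists and has norm $O(\sqrt\nu)$. Put $w_i=Q_0x_i'$. By (3.12), in each block,

$$\operatorname{avg}w_iw_i^T=(1+\nu')\mathrm{Id}+O_\prec(\omega^{-1/2}),\qquad\operatorname{avg}w_iu_i^T=\mathrm{Id}+o(\nu). \tag{3.15}$$

The residual of the least squares regression of $u_i$ on $w_i$ over $I$ therefore has second moment matrix

$$\frac{\nu'}{1+\nu'}\mathrm{Id}+o(\nu)\preceq\sigma_l^2\,\mathrm{Id}.$$

*Step 3: alignment when $\nu<\omega^{-1/4}$.* Here $l\ge1$. Write $V_J=\Phi^bB_b+E^b$. Since $V_J^TE^{b_0}=(E^{b_0})^TE^{b_0}$,

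$$B_b-\hat B_bB_{b_0}=\frac{(\Phi^b)^TE^{b_0}}{|J|}=B_b^{-T}\frac{(E^{b_0}-E^b)^TE^{b_0}}{|J|}=O(\nu).$$

Put $w_i=B_{b_0}^{-1}x_i'$. Then $w_i=(\mathrm{Id}+\Delta_b)(u_i+f_i)$ with $\|\Delta_b\|=O(\nu)$. By (3.12), in each block,

$$\operatorname{avg}w_iw_i^T=\mathrm{Id}+O(\omega^{-1/8}),\qquad\operatorname{avg}(w_i-u_i)(w_i-u_i)^T\preceq(1-\varepsilon/7+o(1))\nu\,\mathrm{Id}. \tag{3.16}$$

Least squares minimizes the second moment matrix of the residual in the semidefinite order. That matrix is thus again at most $\sigma_l^2\,\mathrm{Id}$.

*Step 4: conclusion.* In both cases, $w_i=u_i+\sqrt\nu D_b\xi_i$ for $i\in b$, with $\|D_b\|=O(1)$. Let $S=\operatorname{avg}_{i\in I}w_iw_i^T$. Up to a common orthogonal transformation, the output rows are $S^{-1/2}w_i$. So (3.15) or (3.16) gives (G2).

The residual rows are $u_i-\Pi w_i$, where

$$\Pi=\mathrm{Id}-\big(\operatorname{avg}_{i\in I}(w_i-u_i)w_i^T\big)S^{-1}=\mathrm{Id}+O(\sqrt\nu).$$

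In each block, the vectors of Definition 3.1 are therefore the images of the $\xi_i$ under one matrix, whose norm is bounded in terms of $\varepsilon$ alone. Step 1 gives (G3), and (3.12) gives the row bound in (G1) with $C_1=C_1(\varepsilon)$. The other part of (G1) was proved in Steps 2 and 3. □

**Theorem 3.1.** *(Accuracy of cross-fitting) Under Assumption 3.1, w.o.p. the matrix $\Phi$ in Algorithm 2 satisfies $V=\Phi B+E$ with $B$ invertible and $\|E\|\le n^{-9}$.*

*Proof.* The estimates in Lemmas 3.1–3.3 are uniform in the level and the index sets. Take a union bound over the $n^{O(1/\varepsilon^2)}$ calls, and use induction on $l$. Every call is then accurate at its level. At level $L$, (G1) gives $\|E\|^2\le n\nu_L\le n^{-19}$, and $B$ is invertible as in (3.2). □

### 3.3. Convergence analysis

Let $\mathscr T=\{AV^T+UC^T:A,C\in\mathbb R^{n\times r}\}$ be the tangent space of $\mathscr C(r)$ at $M$. Exact recovery requires quantitative injectivity of $\mathscr P_\Omega$ on $\mathscr T$. We derive it from an auxiliary estimation problem governed by the same factor $\tau$.

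**Lemma 3.4.** *(Injectivity on the tangent space) Under Assumption 3.1, with probability $1-O(n^{-2})$,*

$$\|\mathscr P_\Omega H\|_F\ge n^{-2}\|H\|_F\quad\text{for all }H\in\mathscr T. \tag{3.17}$$

*Proof.* It suffices to treat $\Omega'$. For $n-\lceil\log^2n\rceil\le N\le n$, consider the leading $N\times N$ subproblem, and denote its factors again by $U,V$. Let $H=AV^T+UC^T$, where $A,C$ have independent centered Gaussian entries of variance $n^4$. An observer knows $U,V,\Omega'$, and sees the entries of $H$ on $\Omega'$ with independent standard Gaussian noise added.

Let $\hat H$ be the posterior mean, and put $D=H-\hat H$ and $\Psi_N=\mathbb E\|D\|_F^2/N^2$. By symmetry, $\Psi_N$ is the minimum mean square error of each entry. Let $P_U,P_V$ project onto the column spaces of $U,V$. Since $D$ is a tangent matrix,

$$\|D(\mathrm{Id}-P_V)\|_F^2+\|(\mathrm{Id}-P_U)D\|_F^2\le\|D\|_F^2. \tag{3.18}$$

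*Step 1: a new row.* We bound $\Psi_{N+1}$ by estimating the first $N$ entries of row $N+1$. Let $u$ be its factor vector. Observe that

$$(\mathrm{Id}-P_V)C=(\mathrm{Id}-P_V)H^TU(U^TU)^{-1}.$$

After subtracting the known vector $(\mathrm{Id}-P_V)\hat H^TU(U^TU)^{-1}u$, the new row has the form $V\theta+e$, where

$$e=(\mathrm{Id}-P_V)D^TU(U^TU)^{-1}u,\qquad V^Te=0,\qquad\mathbb E\|\theta\|^2=O(n^6).$$

As $u$ is independent of the $N\times N$ subproblem,

$$\chi:=\mathbb E\|e\|^2/N\le(1+o(1))\,\mathbb E\|D(\mathrm{Id}-P_V)\|_F^2/N^2. \tag{3.19}$$

Sample the new row in $[N]$. With sums over the $d$ samples, put $R=(\sum v_jv_j^T+n^{-10}\mathrm{Id})^{-1}$ and $w=R\sum v_je_j$. W.o.p. all samples are observed and $\|R\|=O(1/d)$. On this event, estimate $\theta$ by ridge regression with the matrix $R$; otherwise estimate the row by zero. The error in the row is $e-Vw$, plus terms due to the ridge and the observation noise. The latter terms have mean square $O(1)$ per entry.

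*Step 2: the regression error.* Let $k$ be a further uniform index. Put

$$h=v_k^TRv_k,\qquad\psi=e_k-v_k^Tw,\qquad\mu=\mathbb E(v_k^Tw)^2.$$

Since $V^Te=0$, we have $\mathbb E\psi v_k^Tw=-\mu$ and $\mathbb E\psi^2=\chi+\mu$. Take the inner product of the normal equations for $d+1$ samples with their solution. As in (3.4) and (3.9), this gives

$$\mathbb E\Big[\frac{\psi\,v_k^Tw}{1+h}+\frac{h\psi^2}{(1+h)^2}\Big]\ge0. \tag{3.20}$$

W.o.p. all but $o(d)$ sampled indices are distinct. The repetitions change $R$ by a matrix of rank $o(r)$ and norm $O(1/r)$. The Gaussian facts thus give $\operatorname{tr}R=\tau+o(1)$, and $h=\tau+o(1)$ for every $k$ outside the sample.

Indices inside the sample contribute only $o(\chi)$ to the expectations involved. Indeed, $\sum(v_j^Tw)^2\le\sum e_j^2$, so

$$\mathbb E\big[\mathbf 1_{\{k\text{ sampled}\}}(e_k^2+(v_k^Tw)^2)\big]\le\frac{2d}N\chi.$$

Hence (3.20) yields $(1+\tau)\mu\le\tau(\chi+\mu)+o(\chi+\mu)$, and therefore

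$$\mathbb E\|e-Vw\|^2/N=\chi+\mu\le(1+\tau+o(1))\chi.$$

*Step 3: iteration.* We have shown that $\sqrt{\Psi_{N+1}}\le\sqrt{(1+\tau+o(1))\chi}+O(1)$. The analogous bound holds for a new column. Square both bounds, apply Young's inequality, and average them. Since $(1+\tau)/2$ is bounded away from $1$, (3.18) and (3.19) give

$$\Psi_{N+1}\le\kappa\Psi_N+O(1)$$

for a constant $\kappa<1$. Always $\Psi_N\le2rn^4$. After $\lceil\log^2n\rceil$ steps we obtain $\Psi_n=O(1)$.

Finally, let $N=n$, and let $s$ be the least singular value of $\mathscr P_{\Omega'}$ on $\mathscr T$. W.o.p. $s_{\min}(U),s_{\min}(V)\ge1$. On this event, the conditional prior of $H$ is Gaussian on $\mathscr T$ with covariance at least $n^4\,\mathrm{Id}$. The posterior covariance then has trace at least $(s^2+n^{-4})^{-1}$. Its expected trace is $n^2\Psi_n=O(n^2)$, so Markov's inequality gives $\mathbb P(s<n^{-2})=O(n^{-2})$. □

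Local linear convergence of splitting methods is a familiar phenomenon; see, for example, [27]. We need an explicit radius.

**Lemma 3.5.** *(Local convergence) Let $\alpha\in(\frac32,2]$ and $\gamma>0$. Suppose that $\|\mathscr P_\Omega H\|_F\ge s\|H\|_F$ on $\mathscr T$, where $0<s\le1$. There are $c,C>0$, depending only on $\alpha,\gamma$, such that if $\|X^0-M\|_F\le cs^2s_r(M)$, then the iterates (1.2) satisfy*

$$\|X^t-M\|_F+\|Z^{t+1}-M\|_F\le C(1-cs^2)^t\|X^0-M\|_F.$$

*Proof.* We first linearize the projection. Let $\|\Delta\|_F\le s_r(M)/4$, $Z\in\mathscr P_{\mathscr C(r)}(M+\Delta)$ and $G=M+\Delta-Z$. Then $\|G\|_F\le\|\Delta\|_F$, $\|Z-M\|_F\le2\|\Delta\|_F$, $Z^TG=0$ and $GZ^T=0$. It follows that $\|\mathscr P_{\mathscr T}G\|_F\le4\|\Delta\|_F^2/s_r(M)$. In the singular bases of $M$, the rank condition gives $Z_{22}=Z_{21}Z_{11}^{-1}Z_{12}$, whose norm is at most $8\|\Delta\|_F^2/s_r(M)$. Hence

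$$\|Z-M-\mathscr P_{\mathscr T}\Delta\|_F\le12\|\Delta\|_F^2/s_r(M). \tag{3.21}$$

Put $a=\alpha-1$ and $y=Y^{t+1}-M$. Subscripts $\Omega$ and $\perp$ denote observed and unobserved parts. Then $X^t-M=y+\gamma y_\Omega$, and the linearization of (1.2) is

$$z=\mathscr P_{\mathscr T}\Big(y-\frac\gamma ay_\Omega\Big),\qquad y^+_\perp=z_\perp,\qquad y^+_\Omega=\frac{z_\Omega+\gamma y_\Omega}{1+\gamma}.$$

Define the energy function $\mathscr E(y)=a\|y_\perp\|_F^2+(\gamma+a)(1+\gamma)\|y_\Omega\|_F^2$. Expanding, and using $\langle ay-\gamma y_\Omega-az,z\rangle=0$, we find

$$\mathscr E(y)-\mathscr E(y^+)=a\|y_\perp-z_\perp\|_F^2+\frac{a+(2a-1)\gamma}{1+\gamma}\|y_\Omega-z_\Omega\|_F^2+2\gamma\|y_\Omega\|_F^2.$$

All coefficients are positive because $a>\frac12$. Since $z\in\mathscr T$, we have $\|y\|_F\le(2/s)(\|y_\Omega\|_F+\|y-z\|_F)$. The linearized map therefore contracts the norm $\sqrt{\mathscr E}$ by a factor $1-c's^2$.

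By (3.21), the true map differs from it by $O(\|y\|_F^2/s_r(M))$. If $\sqrt{\mathscr E(y)}\le c''s^2s_r(M)$ with $c''$ small, the true map still reduces this norm by the factor $1-c's^2/2$. Induction completes the proof. □

We can now state the main result.

**Theorem 3.2.** *(Exact recovery) There is an absolute constant $C_0$ with the following property. Fix $\varepsilon\in(0,1]$, $\alpha\in(\frac32,2]$ and $\gamma>0$. Let Assumption 3.1 hold, and let $n$ be sufficiently large. With probability at least $1-1/n$ over $M$, $\Omega$ and its own random numbers, Algorithm 2 computes $X^0$ in $n^{O(1/\varepsilon^2)}$ operations, and*

$$\|X^t-M\|_F+\|Z^{t+1}-M\|_F\le(1-cn^{-4})^t\quad\text{for all }t\ge0,$$

*where $c=c(\alpha,\gamma)>0$. In particular, any accuracy $\delta\in(0,1)$ is reached after $\lceil c^{-1}n^4\log(1/\delta)\rceil$ iterations.*

*Proof.* Work on the event that both factors are typical and the conclusions of Theorem 3.1 and Lemma 3.4 hold. Since $B$ is invertible, $X^0=A^0(V-E)^T$ for some $A^0$. For every $A$, (3.17) gives

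$$\|\mathscr P_\Omega(A(V-E)^T)\|_F\ge n^{-2}\|AV^T\|_F-n^{-9}\|A\|_F\ge n^{-2}\|A\|_F.$$

The competitor $X'=U(V-E)^T$ satisfies $\|X'-M\|_F\le n^{-8}$. By the definition of $X^0$, we have $\|\mathscr P_\Omega(X^0-X')\|_F\le2n^{-8}$. Thus $\|A^0-U\|_F\le2n^{-6}$, and $\|X^0-M\|_F\le n^{-5}$.

Since $s_r(M)=(1+o(1))n$, Lemma 3.5 applies with $s=n^{-2}$. The operation count is given in Remark 3.1(i). □

## 4. Optimality of the Sample Size

The following dimension count is well known. It shows that the factor $1+\varepsilon$ in Theorem 3.2 cannot be replaced by a constant less than one.

**Proposition 4.1.** *Let (A1) hold, and let $\Omega$ be independent of $M$ with $|\Omega|<r(2n-r)$. Then every measurable, possibly randomized, estimator based on $(\Omega,\mathscr P_\Omega M)$ equals $M$ with probability zero.*

*Proof.* Condition on $\Omega$ and on the random numbers of the estimator. The matrices of rank $r$ form an analytic manifold of dimension $r(2n-r)$. The law of $M$ is absolutely continuous on it, because $(U,V)\mapsto UV^T$ is a submersion on pairs of full rank.

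Outside a null set, the restriction of $\mathscr P_\Omega$ to this manifold has locally constant rank, at most $|\Omega|$. In suitable local coordinates, it is thus a linear projection with fibers of positive dimension. The estimator recovers at most one point of each fiber. Fubini's theorem proves the claim. □

## 5. Conclusions

For square matrices with Gaussian factors and known rank between $(\log n)^{C_0}$ and $n/(\log n)^{C_0}$, the threshold for noiseless polynomial-time completion from uniform entries equals the number of degrees of freedom, to first order. The global part of the work is done by recursive cross-fitting, and the parameterized splitting algorithm supplies the exact limit.

We do not claim that (1.2) reaches this threshold from an arbitrary starting point. The exponent of the running time grows as $\varepsilon\to0$, and the procedure is not intended as a practical solver. Ranks outside the stated range, rectangular or ill-conditioned matrices, and noisy observations are not covered.

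## References

[1] L. Miao, Y. Tang, C. Wang, A parameterized three-operator splitting algorithm for non-convex minimization problems with applications, J. Nonlinear Var. Anal. 8 (2024), 451–471.

[2] D. Davis, W. Yin, A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal. 25 (2017), 829–858.

[3] F. Bian, X. Zhang, A parameterized Douglas–Rachford splitting algorithm for nonconvex optimization, Appl. Math. Comput. 410 (2021), 126425.

[4] E. J. Candès, B. Recht, Exact matrix completion via convex optimization, Found. Comput. Math. 9 (2009), 717–772.

[5] R. H. Keshavan, A. Montanari, S. Oh, Matrix completion from a few entries, IEEE Trans. Inform. Theory 56 (2010), 2980–2998.

[6] E. J. Candès, T. Tao, The power of convex relaxation: Near-optimal matrix completion, IEEE Trans. Inform. Theory 56 (2010), 2053–2080.

[7] E. Hariri, Optimal matrix completion, arXiv:2611.40571, 2026.

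[8] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou, Achieving order-optimal matrix completion via nuclear norm minimization, arXiv:2612.05894, 2026.

[9] J.-F. Cai, X. Lu, J. You, Near-optimal nonconvex matrix completion, arXiv:2609.17048, 2026.

[10] J. Tanner, K. Wei, Normalized iterative hard thresholding for matrix completion, SIAM J. Sci. Comput. 35 (2013), S104–S125.

[11] P. Zilber, B. Nadler, GNMR: A provable one-line algorithm for low rank matrix recovery, arXiv:2106.12933, 2021.

[12] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, L. Zdeborová, Phase transitions and sample complexity in Bayes-optimal matrix factorization, IEEE Trans. Inform. Theory 62 (2016), 4228–4265.

[13] D. L. Donoho, M. Gavish, A. Montanari, The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising, Proc. Natl. Acad. Sci. USA 110 (2013), 8405–8410.

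[14] E. Romanov, M. Gavish, Near-optimal matrix recovery from random linear measurements, Proc. Natl. Acad. Sci. USA 115 (2018), 7200–7205.

[15] A. Singer, M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, SIAM J. Matrix Anal. Appl. 31 (2010), 1621–1641.

[16] Y. Peled, N. Peleg, On the rigidity of random graphs in high-dimensional spaces, preprint, 2024.

[17] P. Jain, P. Netrapalli, S. Sanghavi, Low-rank matrix completion using alternating minimization, In: Proc. 45th ACM Symp. Theory Comput., pp. 665–674, 2013.

[18] D. Gamarnik, S. Misra, A note on alternating minimization algorithm for the matrix completion problem, IEEE Signal Process. Lett. 23 (2016), 1340–1343.

[19] E. Mossel, J. Neeman, A. Sly, Belief propagation, robust reconstruction and optimal recovery of block models, Ann. Appl. Probab. 26 (2016), 2211–2256.

[20] D. Weitz, Counting independent sets up to the tree threshold, In: Proc. 38th ACM Symp. Theory Comput., pp. 140–149, 2006.

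[21] N. Alon, R. Yuster, U. Zwick, Color-coding, J. ACM 42 (1995), 844–856.

[22] Z. Bai, J. W. Silverstein, Spectral Analysis of Large Dimensional Random Matrices, 2nd ed., Springer, New York, 2010.

[23] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[24] J. A. Tropp, Freedman's inequality for matrix martingales, Electron. Commun. Probab. 16 (2011), 262–270.

[25] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012), 389–434.

[26] R. Latała, R. van Handel, P. Youssef, The dimension-free structure of nonhomogeneous random matrices, Invent. Math. 214 (2018), 1031–1080.

[27] R. Hesse, D. R. Luke, Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems, SIAM J. Optim. 23 (2013), 2397–2419.
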